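\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\est}{\textsc{est}}
\newcommand{\bal}{\textsc{balance}}

\title{Sharp Label Thresholds for Active Regression at the Oracle Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In misspecified linear regression, an active learner that knows where the residuals are large attains a distribution-dependent \emph{oracle risk} as soon as it has $O(d)$ labels. We determine how many labels are needed without this knowledge. Suppose that there are $K$ strata, and that the $L_p$ and $L_2$ norms of the residual are comparable within each of them. For arbitrary marginal distributions and noise levels, the threshold is $\Theta((d+K)\log K)$ for $p<2$, it is $\Theta(d+K\log K+d\log K/\log(2+d/K))$ for $2<p<\infty$, and it is $\Theta(d+K\log K)$ for $p=\infty$. Thus a super-linear dependence on the dimension is in general unavoidable. For $p>2$, the ratio to the oracle risk tends to one above the threshold. We also dispense with strata. If the noise variance is comparable to an unknown positive semidefinite quadratic form in $K$ features, then $O(d\log K+K\log^2K)$ labels suffice to attain the globally optimal oracle risk up to a constant, although the form has about $K^2/2$ parameters.
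\end{abstract}

\section{Introduction}

In active linear regression, the learner has free access to the distribution of the data points in $\reals^d$ and pays only for labels. Its goal is to predict almost as well as the best linear function, with no assumption that the labels follow a linear model. With $m$ labels the excess loss is generally of order $1/m$, and the benefit of choosing the queries lies in the factor that multiplies this rate. \citet{SM14} identified the best factor that importance sampling can give, and called it the \emph{oracle risk}. It is obtained by sampling more often where the residual of the optimal predictor is large. These residuals are unknown, so Sabato and Munos proposed to partition the domain into $K$ strata and to learn one sampling rate for each. Their guarantee is the oracle rate, up to a constant, plus a remainder. It requires $m\gtrsim(d\log d)^{5/4}$, and they asked whether a super-linear dependence on $d$ is unavoidable. Their remainder is not dominated by the oracle rate until $m\gtrsim d^5K^{5/4}$.

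In this work we find the number of labels at which the oracle risk becomes attainable, meaning that the excess loss is within a constant factor of the oracle rate, with no remainder. We make no assumption on the marginal distribution or on the noise levels of the strata. We assume only that in each stratum the $L_p$ and $L_2$ norms of the normalized residual are comparable. For $p=2$ this is vacuous, and we show that no label budget suffices. For every other $p\ge1$, the threshold has the order of
\begin{equation}\label{eq:mp}
m_p(d,K):=\begin{cases}
(d+K)\log K, & 1\le p<2,\\[3pt]
d+K\log K+\dfrac{d\log K}{\log(2+d/K)}, & 2<p<\infty,\\[8pt]
d+K\log K, & p=\infty.
\end{cases}
\end{equation}
With known noise levels, $O(d)$ labels suffice. So for this form of guarantee the answer to the question above is positive, and Eq.~\eqref{eq:mp} says exactly when. For $p=1$ and $K=d^{0.01}$, the threshold is $d\log d$. For bounded kurtosis and $K=d/\log d$, it is $d\log d/\log\log d$, although $K\log K\le d$. For bounded kurtosis and $K\le d^{0.99}$, it is linear in $d$.

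The terms in which $d$ multiplies $\log K$ are specific to misspecified regression. The noise level of a stratum is defined relative to the optimal predictor, which is itself being learned. An inaccurate predictor can fit almost all of a noisy stratum, and so hide it from the learner. Our lower bound builds such strata, and our algorithm refines the predictor and the sampling rates together, so that hidden strata are uncovered at a geometric rate.

The same approach applies well beyond partitions. It attains the global oracle risk, up to a constant, whenever the noise variance is comparable to a positive semidefinite quadratic form in $K$ given features. For instance, if this variance is $x^\top Mx$ for an unknown $d\times d$ matrix $M$, then $O(d\log^2d)$ labels suffice for any marginal distribution.

Most work on misspecified active regression concerns the worst-case factor $dL_\star$, where $L_\star$ is the optimal loss. Leverage score sampling and its volume sampling variants attain it with $O(d\log d)$ labels \citep[see][]{DWH18}. \citet{CP19} attain it with $O(d)$ labels, using the sparsifiers of \citet{BSS12} and \citet{LS15}. These methods choose their queries without seeing labels, and $dL_\star$ can exceed the oracle risk by an arbitrary factor. Methods that adapt to the noise have been analyzed in well-specified models. \citet{CKNS15} treat maximum likelihood estimation, \citet{CJN17} treat a rank-one quadratic variance, \citet{W23} estimate a general quadratic variance, and \citet{FPVP21} bound the regret of online A-optimal design on finitely many points. For stratified Monte-Carlo integration, the optimal allocation is due to \citet{N34}. It is learned asymptotically by \citet{EJ10}, and \citet{CM12} show that the minimax additive pseudo-regret is $K^{1/3}m^{-4/3}$ up to logarithms. Passive regression with unknown variances is a separate subject \citep[e.g.,][]{CS26}.

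\textbf{Outline} Section~\ref{sec:setting} gives the setting and two sampling tools, and Section~\ref{sec:oracle} defines the oracle risks and the threshold. The learner for $p>2$ is analyzed in Section~\ref{sec:strata}. Section~\ref{sec:features} treats general noise models, which include the case $p<2$. The lower bounds are proved in Section~\ref{sec:lower}, and Corollary~\ref{cor:threshold} combines the results.

\section{Setting and Preliminaries}\label{sec:setting}

Let $(X,Y)\sim D$ take values in $\reals^d\times\reals$, with finite second moments and a nonsingular $\Sigma=\E[XX^\top]$. The loss of $w\in\reals^d$ is $L(w)=\E[(X^\top w-Y)^2]$. Its minimizer is $w_\star$, and $L_\star=L(w_\star)$. The learner knows the marginal $D_X$. It may draw $x$ from any distribution that has a density with respect to $D_X$, and request an independent label from $D_{Y\mid x}$. The number of requests must never exceed the budget $m$. Except in Section~\ref{sec:lower}, we choose coordinates in which $\Sigma=I$, so that $L(w)-L_\star=\norm{w-w_\star}^2$.

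It is convenient to normalize the examples. Define
\[
d\nu=\norm{x}^2\,dD,\qquad u=\frac{x}{\norm{x}},\qquad z_w=\frac{y-x^\top w}{\norm{x}},\qquad z=z_{w_\star}.
\]
The measure $\nu$ has total mass $d$. We identify $A\subseteq\reals^d$ with $A\times\reals$. Writing $\Delta=w-w_\star$, we have
\begin{equation}\label{eq:basic}
\int uu^\top d\nu=I,\qquad \int uz\,d\nu=0,\qquad z_w=z-u^\top\Delta,\qquad \int uz_w\,d\nu=-\Delta .
\end{equation}
By Cauchy--Schwarz, any measure $\mu$ with $\int uu^\top d\mu\preceq aI$ satisfies
\begin{equation}\label{eq:bessel}
\Big\|\int uf\,d\mu\Big\|^2\le a\int f^2d\mu .
\end{equation}

An \emph{intensity} is a function $\lambda(x)\ge1$. Denote $|\lambda|=\int(\lambda-1)\,d\nu$ and $V(\lambda)=\int z^2/\lambda\,d\nu$. Let $b(x)$ be a vector-valued function, and let $S=\int\lambda\norm{b}^2d\nu$. The procedure $\est(b,\lambda,w)$ draws $\lceil S\rceil$ independent labeled points from the density $\lambda\norm{b}^2/S$ with respect to $\nu$, and returns the average of $Sbz_w/(\lambda\norm{b}^2)$. (It returns zero if $S=0$.) Its mean is $\int bz_w\,d\nu$, and its mean squared error is at most
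\begin{equation}\label{eq:est}
\int z_w^2/\lambda\,d\nu\le 2V(\lambda)+2\norm{\Delta}^2/\inf\lambda .
\end{equation}

An \emph{unbiased sample} is a random measure that puts weights $c_j\ge0$ on sequentially drawn points $(x_j,y_j)$, $j\le N$, such that $\E[c_jf(x_j,y_j)\mid\text{past}]=\frac1N\int f\,d\nu$ for all integrable $f$. The next lemma is a variant of the randomized barrier method of \citet{LS15} and \citet{CP19}. It is proved in Appendix~\ref{ap:balance}.

\begin{lemma}\label{lem:balance}
Let $A_1,\ldots,A_K$ be a partition with $\nu(A_i)>0$, let $q(x)>0$ satisfy $\int q\,d\nu=1$, and let $N\ge128(d+K)$. There is a procedure $\bal(q,N)$ that requests $N$ labels and returns a measure $\hat\nu$ on the labeled points, with the following properties.
\begin{enumerate}
\item[(a)] Always, $\frac12I\preceq\int uu^\top d\hat\nu\preceq2I$ and $\hat\nu(A_i)\le2\nu(A_i)$ for all $i$.
\item[(b)] The law of $\hat\nu$ is that of an unbiased sample with $c_j\le2/(Nq(x_j))$, conditioned on an event of probability at least $1/2$.
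\item[(c)] The minimizer $\hat w$ of $\int z_w^2\,d\hat\nu$ satisfies $\E\norm{\hat w-w_\star}^2\le\frac{16}{N}\int z^2/q\,d\nu$.
\end{enumerate}
\end{lemma}

Throughout, $C$, $c$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are positive, may change between statements, and depend only on the parameters $p$ and $\kappa$ introduced below. Our upper bounds are stated in expectation. They give confidence $1-\delta$ if the learner is repeated $O(\log(1/\delta))$ times and the generalized median of \citet{HS14} is returned.

\section{Oracle Risks and Label Thresholds}\label{sec:oracle}

Following \citet{SM14}, the \emph{risk} of a sampling density $q$ is $\int z^2/q\,d\nu$. Its infimum over all densities is the global oracle risk
\[
\rho^\star=\Big(\E\Big[\norm{X}\sqrt{\E[(Y-X^\top w_\star)^2\mid X]}\Big]\Big)^2 .
\]
Now fix a partition $\cA=\{A_1,\ldots,A_K\}$, $K\ge2$, which is known to the learner. Define
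\[
\ell_i=\nu(A_i)>0,\qquad \nu_i=\nu|_{A_i}/\ell_i,\qquad L_i=\int_{A_i}z^2d\nu,\qquad s_i=\sqrt{L_i/\ell_i}.
\]
The $\ell_i$ are known and sum to $d$. The noise levels $s_i$ are unknown. The smallest risk of a density that is constant on each stratum is\footnote{\citet{SM14} use densities that are piecewise constant with respect to $D$ rather than $\nu$. The two stratified risks coincide if $\norm{x}$ is constant on each stratum, and differ by a factor of at most $a$ if $\norm{x}^2$ varies by a factor of at most $a$ on each stratum. Both are at least $\rho^\star$. All of our constant-factor upper bounds, and all of our lower bounds, hold for either definition.}
\[
\rho_\cA=\Big(\sum_i\ell_is_i\Big)^2,\qquad\text{and}\qquad\rho^\star\le\rho_\cA\le dL_\star .
\]

Lemma~\ref{lem:balance} provides two baselines. If the $s_i$ are known, apply it with the trivial partition to the average of the optimal density and the constant $1/d$. This gives an excess loss of $32\rho_\cA/m$ for all $m\ge128(d+1)$. If they are unknown, one can use the density $q_\cA$ that equals $1/(K\ell_i)$ on $A_i$. Its risk is
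\begin{equation}\label{eq:oblivious}
K\sum_i\ell_i^2s_i^2\le K\rho_\cA .
\end{equation}
The task of an adaptive learner is to remove this factor of $K$.

For $p\in[1,\infty]$ and $\kappa\ge1$, we call $(D,\cA)$ \emph{$(p,\kappa)$-regular} if
\[
s_i/\kappa\le\norm{z}_{L_p(\nu_i)}\le\kappa s_i\qquad\text{for all }i.
\]
For $p<2$ this is a small-ball condition \citep[cf.][]{M15}, and for $p=4$ it bounds the kurtosis. It concerns only the residual of $w_\star$. The residuals of other predictors may be arbitrarily heavy-tailed, and the ratios $s_i/s_j$ are unrestricted. For $p\ne2$, H\"older's inequality gives $\norm{z}_{L_1(\nu_i)}\ge cs_i$. Since $\int|z|\,d\nu\le\sqrt{\rho^\star}$, it follows that $\rho_\cA\le C\rho^\star$.

The \emph{label threshold} for a ratio $a\ge1$ is the least $m_0$ with the following property. For every $m\ge m_0$, some learner with budget $m$ has $\E L(\hat w)-L_\star\le a\rho_\cA/m$ on all $(p,\kappa)$-regular pairs in dimension $d$ with at most $K$ strata. The learner may depend on $p$ and $\kappa$.

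\section{Reaching the Oracle Risk with Strata}\label{sec:strata}

In this section $p>2$, and we write $\rho=\rho_\cA$. Algorithm~\ref{alg:main} maintains a predictor $w$ and an intensity that equals $\lambda_i$ on $A_i$. Each of its $O(\log K)$ rounds raises the intensity of the strata that appear noisy, and then takes a gradient step. Iterated Monte-Carlo corrections of this kind are familiar in $L_2$ approximation \citep{WW07,K19}.

Estimating each gradient afresh would cost $d\log K$ labels, which can be more than $m_p$. The algorithm therefore keeps a balanced sample $\hat\nu$ for $J$ rounds. It stops using the residuals of this sample for the gradient on the union $F$ of the strata whose intensity has reached $2$. Fresh labels are needed only for $F$, and for the directions that the discarded points used to cover. These directions are described by the matrix $\hat\Sigma_F=\int_Fuu^\top d\hat\nu$.

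\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE Partition $\cA$, positive integers $n,t,h,J$.
\ENSURE A predictor $w$ and an intensity $\lambda$.
\STATE $\eta\leftarrow1/20000$, $\gamma\leftarrow\eta/100$, $\theta\leftarrow1-\gamma/2$, $R\leftarrow\lceil2\log K/\log(1/\theta)\rceil$, $n_k\leftarrow n\theta^{R-k}$.
\STATE $w\leftarrow$ the least squares solution on $\bal(q_\cA,128(d+K)+n)$;\quad $\lambda_i\leftarrow1+n_0/\ell_i$.
\FOR{$k=0$ to $R-1$}
\STATE If $J$ divides $k$, then $\hat\nu\leftarrow\bal(q_\cA,128(d+Kh))$.
\STATE For each $i$: $e_i\leftarrow$ the average of $\ell_iz_w^2$ over $t$ fresh points from $\nu_i$.
\STATE For each $i$: $\hat e_i\leftarrow\int_{A_i}z_w^2\,d\hat\nu$, and $g_i\leftarrow\sqrt{(e_i+\hat e_i)/\ell_i}$.
\STATE Find $T>0$ with $\sum_i\ell_i(g_i/T-1)_+=n_k$, and set $\lambda_i\leftarrow\lambda_i+(g_i/T-1)_+$.\\ (If all $g_i=0$, set $T\leftarrow0$ and leave $\lambda$ unchanged.)
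\STATE $F\leftarrow\bigcup\{A_i:\lambda_i\ge2\}$;\quad $U\leftarrow$ the complement of $F$;\quad $b(x)\leftarrow(\one[x\in F]\,I+\hat\Sigma_F)u$.
\STATE $w\leftarrow w+\eta\big(\int_Uuz_w\,d\hat\nu+\est(b,\lambda,w)\big)$.
\ENDFOR
\end{algorithmic}
\caption{Joint refinement of the predictor and the allocation}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $2<p\le\infty$, and let $(D,\cA)$ be $(p,\kappa)$-regular. For suitable $t,h,J$, which depend only on $d,K,p,\kappa$, Algorithm~\ref{alg:main} requests $O(n+m_p)$ labels, and its output satisfies
\begin{equation}\label{eq:output}
|\lambda|\le Cn,\qquad \E\norm{w-w_\star}^2+\E V(\lambda)\le C\rho_\cA/n .
\end{equation}
Moreover, for every $m\ge Cm_p$ there is a learner with budget $m$ such that
\begin{equation}\label{eq:constone}
\E L(\hat w)-L_\star\le\big(1+C(m_p/m)^c\big)\frac{\rho_\cA}{m}.
\end{equation}
\end{theorem}

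Neither bound depends on the scale of the labels, on $\norm{w_\star}$, or on a condition number of $D_X$. The proof uses four lemmas. Regularity enters only through the first, which is proved in Appendix~\ref{ap:tails}. Let $\bar p=\min\{p,4\}$ and $\omega(h)=\kappa^{\bar p}h^{1-\bar p/2}$. Denote $\hat L_i=\int_{A_i}z^2d\hat\nu$ and $Z_i=(\hat L_i-2L_i)_+$.

\begin{lemma}\label{lem:tails}
(a) Let $0\le f\le z^2$ and $\epsilon\in(0,1]$. The average of $\ell_if$ over $t$ independent points from $\nu_i$ is below $\int_{A_i}f\,d\nu-\epsilon L_i$ with probability at most $4\omega(t)/\epsilon^2$.

(b) For $\hat\nu=\bal(q_\cA,128(d+Kh))$ we have $\E\hat L_i\le2L_i$ and $\E Z_i\le\tau L_i$, where $\tau=3\omega(h)$. If $p=\infty$ and $h\ge4\kappa^2$, one can take $\tau=e^{-h/(4\kappa^2)}$.
\end{lemma}

Fix a round $k$. Let $(w,\lambda)$ and $(w',\lambda')$ be the states at its beginning and at its end, and let $\Delta=w-w_\star$. Define
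\[
\delta_i^2=\int_{A_i}(u^\top\Delta)^2d\nu,\qquad\hat\delta_i^2=\int_{A_i}(u^\top\Delta)^2d\hat\nu,\qquad W_i=\int_{A_i}\min\{z_w^2,(50z)^2\}\,d\nu .
\]
Then $\sum_i\delta_i^2=\norm{\Delta}^2$ and $\frac12\norm{\Delta}^2\le\sum_i\hat\delta_i^2\le2\norm{\Delta}^2$. Stratum $i$ is \emph{detected} if $g_i\ge s_i/8$, that is, if $e_i+\hat e_i\ge L_i/64$. Otherwise it is \emph{hidden} if $W_i\le L_i/16$, and \emph{unlucky} if $W_i>L_i/16$. A stratum can be hidden only if the error of $w$ is aligned with its residual.

\begin{lemma}\label{lem:hidden}
If $i$ is hidden, then $\int_{A_i}(u^\top\Delta)z\,d\nu\ge L_i/2-\delta_i^2/100$ and $L_i\le9\delta_i^2$.
\end{lemma}
\begin{proof}
Pointwise, $|z_wz|\le\min\{|z_w|,50|z|\}\,|z|+z_w^2/200$. Since $\int_{A_i}z_w^2d\nu\le2L_i+2\delta_i^2$, we get
\[
\int_{A_i}z_wz\,d\nu\le\sqrt{W_iL_i}+\frac{L_i+\delta_i^2}{100}\le\frac{L_i}2+\frac{\delta_i^2}{100}.
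\]
The first claim follows from $u^\top\Delta=z-z_w$. It implies $\delta_i\sqrt{L_i}\ge L_i/2-\delta_i^2/100$, which is false if $\delta_i<\sqrt{L_i}/3$.
\end{proof}

Let $B=\sum_{i\text{ not hidden}}L_i/\lambda_i'$. We write $i\in U$ for $A_i\subseteq U$. Lemma~\ref{lem:hidden}, and the fact that $\lambda'<2$ on $U$, give
\begin{equation}\label{eq:B}
V(\lambda')\le B+9\norm{\Delta}^2,\qquad\sum_{i\in U\text{ not hidden}}L_i\le2B,\qquad\sum_{i\in U}L_i\le2B+9\norm{\Delta}^2 .
\end{equation}

\begin{lemma}\label{lem:B}
Let $r_k=\rho/n_k$. If $t$ is a large enough constant, then
\[
\E B\le16r_k+8\sqrt{r_k\E\norm{\Delta}^2}+\tfrac{\gamma}{200}\E V(\lambda).
\]
\end{lemma}
\begin{proof}
Condition on everything before the $e_i$ are drawn. Apply Lemma~\ref{lem:tails}(a) to $f=\min\{z_w^2/50^2,z^2\}$, with $\epsilon=3/(64\cdot50^2)$. It shows that $i$ is unlucky with probability $O(\omega(t))$, which is at most $\gamma/200$ for large $t$. Since $\lambda'\ge\lambda$, the unlucky strata contribute at most the last term of the bound.

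A detected stratum has $s_i\le8g_i\le8T\lambda_i'$. Hence the detected strata contribute at most $8T\sum_i\ell_is_i=8T\sqrt\rho$ to $B$, and it remains to bound $T$. Let $\alpha_i^2$ and $\beta_i^2$ be defined like $e_i+\hat e_i$, with $z$ and $u^\top\Delta$ respectively in place of $z_w$. Then $\sqrt{\ell_i}\,g_i\le\alpha_i+\beta_i$. Also $\E\alpha_i^2\le3L_i$ and $\E\sum_i\beta_i^2\le3\E\norm{\Delta}^2$. If $T>0$, then
\[
n_kT\le\sum_i\sqrt{\ell_i}\,\alpha_i+\sum_i\sqrt{\ell_i}\,(\beta_i-T\sqrt{\ell_i})_+\le\sum_i\sqrt{\ell_i}\,\alpha_i+\frac{1}{4T}\sum_i\beta_i^2 .
\]
Therefore $T\le\sum_i\sqrt{\ell_i}\,\alpha_i/n_k+\frac12(\sum_i\beta_i^2/n_k)^{1/2}$. By Jensen's inequality, $\sqrt\rho\,\E T\le2r_k+\sqrt{r_k\E\norm{\Delta}^2}$.
\end{proof}

The next lemma is what allows the balanced sample to be reused. It holds for every realization of $\hat\nu$, so the dependence of $w$ and $U$ on $\hat\nu$ does no harm. Let $Z=\sum_{i\in U}Z_i$.

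\begin{lemma}\label{lem:step}
Conditionally on everything before the call to \est,
\[
\E\norm{w'-w_\star}^2\le(1-\gamma)\norm{\Delta}^2+B+Z .
\]
\end{lemma}
\begin{proof}
Let $G$ be the conditional mean of $(w'-w)/\eta$, and let $\Sigma_F=\int_Fuu^\top d\nu$. By Eq.~\eqref{eq:basic}, $\int_Fuz_w\,d\nu=-\int_Uuz\,d\nu-\Sigma_F\Delta$. Thus
\begin{equation}\label{eq:G}
G=\int_Uuz_w\,d\hat\nu-\int_Uuz\,d\nu-(\Sigma_F+\hat\Sigma_F)\Delta .
\end{equation}
It follows that $-G^\top\Delta=\sum_{i\notin U}(\delta_i^2+\hat\delta_i^2)+\sum_{i\in U}P_i$, where
\[
P_i=-\int_{A_i}(u^\top\Delta)z_w\,d\hat\nu+\int_{A_i}(u^\top\Delta)z\,d\nu .
\]
If $i$ is not hidden, substitute $z_w=z-u^\top\Delta$ and use $\hat L_i\le2L_i+Z_i$ to get
\[
P_i\ge\hat\delta_i^2-\hat\delta_i\sqrt{\hat L_i}-\delta_i\sqrt{L_i}\ge\frac{\hat\delta_i^2}{2}-\frac{\delta_i^2}{100}-26L_i-Z_i .
\]
If $i$ is hidden, then $\hat e_i\le L_i/64$, and so $\hat\delta_i^2\le2\hat L_i+2\hat e_i\le5L_i+2Z_i$. By Lemma~\ref{lem:hidden},
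\[
P_i\ge-\frac{\hat\delta_i\sqrt{L_i}}{8}+\frac{L_i}2-\frac{\delta_i^2}{100}\ge\frac{3L_i}{8}-\frac{\hat\delta_i^2}{32}-\frac{\delta_i^2}{100}\ge\frac{\hat\delta_i^2}{25}-\frac{\delta_i^2}{100}-Z_i .
\]
Summing over the strata, and using Eq.~\eqref{eq:B} and $\sum_i\hat\delta_i^2\ge\norm{\Delta}^2/2$,
\[
-G^\top\Delta\ge\norm{\Delta}^2/100-52B-Z .
\]
Next, Eq.~\eqref{eq:G} can be written as $G=\int_Uuz\,d\hat\nu-\int_Uuz\,d\nu-(\Sigma_F+\int uu^\top d\hat\nu)\Delta$. By Eqs.~\eqref{eq:bessel} and \eqref{eq:B},
\[
\norm{G}^2\le3\Big(2\sum_{i\in U}\hat L_i+\sum_{i\in U}L_i+9\norm{\Delta}^2\Big)\le162\norm{\Delta}^2+30B+6Z .
\]
By Eqs.~\eqref{eq:est} and \eqref{eq:B}, the mean squared error of \est\ is at most $2B+20\norm{\Delta}^2$. Altogether,
\[
\E\norm{w'-w_\star}^2\le(1-\eta/50+182\eta^2)\norm{\Delta}^2+(104\eta+32\eta^2)B+(2\eta+6\eta^2)Z .
\]
The choice of $\eta$ completes the proof.
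\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t$ as in Lemma~\ref{lem:B}. Take $h=\lceil h_0(1+d/K)\rceil$ if $p<\infty$, and $h=\lceil h_0\log K\rceil$ if $p=\infty$. For a large constant $h_0$, the number $\tau$ of Lemma~\ref{lem:tails}(b) is at most $(\gamma/160)^2$. Moreover, $\log(1/\tau)\gtrsim\log(2+d/K)$ in the first case, and $\log(1/\tau)\gtrsim\log K$ in the second. Let $J$ be the largest integer with $\theta^{-(J-1)}\le\tau^{-1/2}$, so that $J\gtrsim\log(1/\tau)$.

Let $E_k$ and $V_k$ be the expectations of $\norm{\Delta}^2$ and $V(\lambda)$ after $k$ rounds. Choose $a\ge16$ such that $16+8\sqrt a+\gamma a/10\le\gamma a/4$. We prove by induction that
\[
E_k\le ar_k\qquad\text{and}\qquad V_k\le20ar_k .
\]
For $k=0$, we have $V_0\le\sum_i\ell_iL_i/n_0\le r_0$. Also $E_0\le16K\rho/n\le16r_0$, by Lemma~\ref{lem:balance}(c), Eq.~\eqref{eq:oblivious} and $n_0\le n/K^2$.

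Assume the claim up to $k$. Lemma~\ref{lem:B} gives $\E B\le\gamma ar_k/4$. Let $k'>k-J$ be the round in which the current $\hat\nu$ was drawn. Intensities never decrease, so $U$ is contained in the set where $\lambda<2$ at the start of round $k'$. That set is independent of $\hat\nu$. Therefore Lemma~\ref{lem:tails}(b) gives
\[
\E Z\le2\tau V_{k'}\le40\tau\theta^{-(J-1)}ar_k\le40\sqrt\tau\,ar_k\le\gamma ar_k/4 .
\]
By Lemma~\ref{lem:step}, $E_{k+1}\le\theta ar_k=ar_{k+1}$. By Eq.~\eqref{eq:B}, $V_{k+1}\le10ar_k\le20ar_{k+1}$. This completes the induction. At the end of round $k$ we have $|\lambda|\le n/K+O(n_k)$. Since $n_R=n$, Eq.~\eqref{eq:output} follows.

We now count labels. By Lemma~\ref{lem:balance}(a), $\norm{b}\le3$ and $\tr\hat\Sigma_F^2\le2\hat\nu(F)\le4\nu(F)$. Since $\nu(F)\le|\lambda|$,
\[
\int\lambda\norm{b}^2d\nu\le2\nu(F)+2\tr\hat\Sigma_F^2+9|\lambda|\le19|\lambda| .
\]
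So all the calls to \est\ together cost $O(R+Rn/K+n)=O(n+\log K)$. The initialization costs $O(n+d+K)$, and the $e_i$ cost $O(K\log K)$. The balanced samples cost $O((1+R/J)(d+Kh))$, which is $O(m_p)$ in both cases.

Eq.~\eqref{eq:constone} is obtained by adding one stage of Neyman allocation; see Appendix~\ref{ap:constant}.
\end{proof}

\section{Active Regression without Strata}\label{sec:features}

Let $\varphi(x)\in\reals^K$, $K\ge2$, be a known feature vector whose coordinates are linearly independent elements of $L_1(\nu)$. We say that $D$ follows the \emph{quadratic noise model} if, for some unknown matrix $\Theta$, the function $s(x)=\norm{\Theta\varphi(x)}$ satisfies
\begin{equation}\label{eq:model}
\E[z^2\mid\varphi]\le s^2\qquad\text{and}\qquad\E[\,|z|\mid\varphi]\ge s/\kappa .
\end{equation}
Conditional expectations here are taken under $\nu/d$. The model is \emph{linear} if $s$ itself lies in the span of the features. The regression function need not be linear in either case, and no moment beyond the second is required.

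With the indicators of the strata as features, every $(p,\kappa)$-regular pair with $p\ne2$ follows a linear model, with a constant depending on $p$ and $\kappa$. Linear models also allow overlapping features, such as splines. The quadratic model covers variances that are nonnegative combinations of $K$ known nonnegative functions. With $\varphi=u$, it covers the variances $x^\top Mx$ of \citet{W23} and the rank-one variances of \citet{CJN17}.

\begin{theorem}\label{thm:features}
Under the quadratic noise model, for every $m\ge C(d\log K+K\log^2K)$ there is a learner with budget $m$ such that $\E L(\hat w)-L_\star\le C\rho^\star/m$. For a linear model, $m\ge C(d+K)\log K$ suffices.
\end{theorem}

In this section $\rho=(\int s\,d\nu)^2$, so that $\rho\le\kappa^2\rho^\star$. All intensities are functions of $\varphi$. Hence $\bar V(\lambda):=\int s^2/\lambda\,d\nu$ is at least $V(\lambda)$.

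The learner does not estimate $\Theta$. In each round it finds a region that is cheap to sample and carries a constant fraction of $\bar V(\lambda)$, and raises the intensity there by a factor of up to two. This is in the spirit of iterative reweighting \citep{C95}.

\begin{lemma}\label{lem:refine}
There are constants $\gamma\in(0,1)$ and $C_1\ge1$, depending on $\kappa$, such that the following holds. Let $w\in\reals^d$ and $n>0$, and let $\lambda$ be an intensity with $\int\norm{\varphi}^2/\lambda\,d\nu<\infty$. Using $O(K\log K)$ labels, or $O(K)$ labels for a linear model, one can find $\lambda'\ge\lambda$ with $|\lambda'|\le|\lambda|+n$ and
\[
\E\bar V(\lambda')\le(1-\gamma)\bar V(\lambda)+C_1\norm{\Delta}^2+C_1\rho/n .
\]
\end{lemma}
\begin{proof}
Let $d\mu=d\nu/\lambda$, $v=\bar V(\lambda)=\int s^2d\mu$, and $v_w=\int z_w^2d\mu\le2v+2\norm{\Delta}^2$. Let $b(x)\in\reals^K$ list an orthonormal basis in $L_2(\mu)$ of the span of the features. All the points are drawn independently from the probability measure $\norm{b}^2d\mu/K$. We will construct a function $g$ of $\varphi$, with values in $[0,1]$ and $\int g\lambda\,d\nu\le n$, and set $\lambda'=(1+g)\lambda$. Since $1/(1+g)\le1-g/2$, it suffices to show that
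\begin{equation}\label{eq:goal}
\E\int gs^2d\mu\ge cv-C\norm{\Delta}^2-C\rho/n .
\end{equation}

\emph{Quadratic model.} Write $s^2=b^\top\Gamma b$, where $\Gamma\succeq0$ and $\tr\Gamma=v$. For $T\ge0$ let
\[
G_T=\int\one[\,|z_w|>T\lambda]\,bb^\top d\mu,
\]
and let $\hat G_T$ be the average of $K\one[\,|z_w|>T\lambda]\,bb^\top/\norm{b}^2$ over $N$ points. Set $\epsilon=1/(16\kappa^2)$. Call $T$ \emph{feasible} if some $g$ as above satisfies $\int gbb^\top d\mu\succeq\hat G_T-\epsilon I$. This is a convex condition on $g$ and requires no further labels. As a function of $T$, $\hat G_T$ is a nonincreasing, right-continuous step function that is eventually zero. So there is a smallest feasible $T$, and the learner uses a corresponding $g$.

Let $T_0=\sqrt{v_w/n}$. The centered summands of $\hat G_{T_0}$ have norm at most $K$ and second moment at most $KI$. The matrix Bernstein inequality \citep[Theorem 1.4]{T12} then gives
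\[
\P[\norm{\hat G_{T_0}-G_{T_0}}>\epsilon]\le2K\exp(-N\epsilon^2/(3K)),
\]
which is at most $1/2$ for some $N=O(K\log K)$. Suppose that $\norm{\hat G_{T_0}-G_{T_0}}\le\epsilon$. By Markov's inequality, $\int\one[\,|z_w|>T_0\lambda]\lambda\,d\nu\le n$. So $T_0$ is feasible, as witnessed by the function $\P[\,|z_w|>T_0\lambda\mid\varphi]$. The learner's $g$ therefore satisfies $\int gbb^\top d\mu\succeq G_{T_0}-2\epsilon I$. Taking the inner product with $\Gamma$,
\[
\int gs^2d\mu\ge\int\one[\,|z_w|>T_0\lambda]\,s^2d\mu-\frac{v}{8\kappa^2}.
\]
By Eq.~\eqref{eq:model} and the Paley--Zygmund inequality, $\P[\,|z|\ge s/(2\kappa)\mid\varphi]\ge1/(4\kappa^2)$. On this event $|z_w|>T_0\lambda$, unless $s<4\kappa|u^\top\Delta|$ or $s\le4\kappa T_0\lambda$. Hence
\[
\int gs^2d\mu\ge\frac{v}{8\kappa^2}-16\kappa^2\norm{\Delta}^2-4\kappa T_0\sqrt\rho .
\]
Since $T_0\sqrt\rho\le\sqrt{2(v+\norm{\Delta}^2)\rho/n}$, the right side is at least $v/(16\kappa^2)-C\norm{\Delta}^2-C\rho/n$. This holds with probability at least $1/2$, and the left side is always nonnegative, so Eq.~\eqref{eq:goal} follows.

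\emph{Linear model.} Let $\norm{\cdot}_\mu$ be the norm of $L_2(\mu)$, and let $f$ be the orthogonal projection of $|z|$ on the span of the features. Then $\norm{f}_\mu\le\sqrt v$. Since $s$ is in the span and $\int|z|s\,d\mu\ge v/\kappa$, also $\norm{f}_\mu\ge\sqrt v/\kappa$. Draw $tK$ points, let $\hat a$ be the average of $Kb|z_w|/\norm{b}^2$, and set $\hat f=\hat a^\top b$. The mean of $\hat f$ is the projection of $|z_w|$, so $\xi:=\norm{\hat f-f}_\mu$ satisfies $\E\xi^2\le\norm{\Delta}^2+v_w/t$.

Let $T=\norm{\hat f}_\mu/\sqrt n$ and $g=\one[\,|\hat f|>T\lambda]$. Then $\int g\lambda\,d\nu\le n$, and
\begin{align*}
\frac{v}{\kappa^2}\le\int f|z|\,d\mu\le\int|f|s\,d\mu&\le T\sqrt\rho+\norm{\hat f}_\mu\norm{gs}_\mu+\xi\sqrt v\\
&\le(\sqrt v+\xi)\sqrt{\rho/n}+\sqrt v\,\norm{gs}_\mu+2\xi\sqrt v .
\end{align*}
It follows that $v\le C(\int gs^2d\mu+\xi^2+\rho/n)$, with $C$ independent of $t$. Taking expectations, with $t$ a large constant, gives Eq.~\eqref{eq:goal}.
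\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
By Auerbach's lemma, the span of the features has a basis $f_1,\ldots,f_K$ with $\int|f_l|\,d\nu=1$, in which every coefficient of any $f$ is at most $\int|f|\,d\nu$ in absolute value. Let $H=\sum_l|f_l|$. Then $\int H\,d\nu=K$, and $|f|\le H\int|f|\,d\nu$ on the span. The function $s$ is a constant multiple of $\E|\zeta^\top\Theta\varphi|$ for a standard Gaussian vector $\zeta$. Therefore $s\le\sqrt\rho\,H$.

Let $\theta=1-\gamma/2$, with $\gamma$ from Lemma~\ref{lem:refine}. Given an integer $n$, define $R$ and $n_k$ as in Algorithm~\ref{alg:main}, and let $r_k=\rho/n_k$. The learner starts from $\lambda_0=1+n_0H$. Its first predictor $w_0$ is the least squares solution on $\bal(H/(2K)+1/(2d),128(d+1)+n)$, with the trivial partition. In round $k<R$, it obtains $\lambda_{k+1}$ by applying Lemma~\ref{lem:refine} to $(w_k,n_k,\lambda_k)$, and sets
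\[
w_{k+1}=w_k+\est(u,8\lambda_{k+1}/\beta,w_k),\qquad\text{where }\beta=\gamma/(4C_1).
\]
Let $E_k=\E\norm{w_k-w_\star}^2$ and $V_k=\E\bar V(\lambda_k)$. From $s\le\sqrt\rho\,H$ we get $V_0\le r_0$ and $E_0\le32K\rho/n\le32r_0$. By Lemma~\ref{lem:refine} and Eqs.~\eqref{eq:basic} and \eqref{eq:est},
\[
V_{k+1}\le(1-\gamma)V_k+C_1E_k+C_1r_k,\qquad E_{k+1}\le\beta(V_{k+1}+E_k)/4 .
\]
Let $a=32/\beta$. If $V_k\le ar_k$ and $E_k\le\beta ar_k$, then $V_{k+1}\le\theta ar_k=ar_{k+1}$ and $E_{k+1}\le\beta ar_k/2\le\beta ar_{k+1}$. By induction, $E_R\le32\rho/n$.

Round $k$ costs $O(d+n/K+n_k)$ labels, in addition to the cost of Lemma~\ref{lem:refine}. The total is $O(n+d\log K+K\log^2K)$, or $O(n+(d+K)\log K)$ for a linear model. Take $n=\lfloor cm\rfloor$.
\end{proof}

\section{Limits of Adaptation}\label{sec:lower}

We now show that below the threshold, every learner loses a fixed power of the factor $K$ in Eq.~\eqref{eq:oblivious}. The hard distributions have finite support and labels in $\{-1,0,1\}$.

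\begin{theorem}\label{thm:lower}
For every $p\in[1,\infty]$ there are $\kappa_0,K_0,c>0$ such that the following holds. Let $K\ge K_0$ and $m\ge d+K$. If $p\ne2$, assume also that $m\le c\,m_p(d,K)$. Then for every learner with budget $m$ there is a $(p,\kappa_0)$-regular pair $(D,\cA)$, in dimension $d$ and with at most $K$ strata, such that
\[
\P\Big[L(\hat w)-L_\star>cK^{1/4}\,\frac{\rho_\cA}{m}\Big]\ge\frac1{10}.
\]
\end{theorem}

In this section we do not assume that $\Sigma=I$. Write $\norm{w}_\Sigma^2=w^\top\Sigma w$ and $\norm{x}_*^2=x^\top\Sigma^{-1}x$. The excess loss is $\norm{w-w_\star}_\Sigma^2$, and $\norm{x}_*$ replaces $\norm{x}$ in the definitions of $\nu$ and $z$.

Both of our constructions have the following form. The marginal has $N$ distinguished atoms $x_1,\ldots,x_N$, called \emph{sites}. Fix $\pi\in(0,1)$. For $\sigma\in\{-1,0,1\}^N$, the label of $x_j$ under $D_\sigma$ is $\sigma_j$ with probability $1-\pi$, and $0$ otherwise. All other labels are $0$. Then
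\[
w_\star=\sum_j\sigma_jv_j,\qquad\text{where } v_j=(1-\pi)\,\P[X=x_j]\,\Sigma^{-1}x_j .
\]
Let $v=\min_j\norm{v_j}_\Sigma^2>0$, and let $|\sigma|$ be the number of nonzero entries of $\sigma$.

\begin{lemma}\label{lem:sites}
Suppose that $N\ge K$, that $\pi^{2m/N}\ge K^{-1/4}$, and that $\rho_\cA(D_\sigma)\le C_2\frac mKv|\sigma|^2$ for all $\sigma$. If $K$ exceeds a universal constant, then for every learner with budget $m$ there is a $\sigma$ such that $L(\hat w)-L_\star>K^{1/4}\rho_\cA/(400C_2m)$ with probability at least $1/10$.
\end{lemma}
\begin{proof}
Draw the $\sigma_j$ independently, each nonzero with probability $\sqrt K/N$ and with a uniform sign. The likelihood of the transcript, which includes the learner's random choices, factors over the sites. Hence the $\sigma_j$ remain independent given the transcript.

Call a site \emph{silent} if it was queried at most $2m/N$ times and returned only zeros. There are at least $N/2-|\sigma|$ silent sites. With probability $1-o(1)$ as $K\to\infty$ we have $|\sigma|\le2\sqrt K$, and then there are at least $N/4$ of them. Given the transcript, a silent site is nonzero with probability at least $\pi^{2m/N}\sqrt K/N\ge K^{1/4}/N$, and its sign is uniform. By Chebyshev's inequality, the set $Q$ of nonzero silent sites has $|Q|\ge K^{1/4}/8$ with probability $1-o(1)$.

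Condition on the transcript, on $Q$, and on $\sigma_j$ for $j\notin Q$. Then $\hat w-w_\star=a-S$, where $a$ is fixed and $S=\sum_{j\in Q}\sigma_jv_j$. We have $\E\norm{S}_\Sigma^2\ge|Q|v$ and $\E\norm{S}_\Sigma^4\le3(\E\norm{S}_\Sigma^2)^2$. By Paley--Zygmund, $\norm{S}_\Sigma^2\ge|Q|v/10$ with probability at least $0.27$. Since $S$ is symmetric and $\max_\pm\norm{a\pm S}_\Sigma\ge\norm{S}_\Sigma$, the excess loss is at least $|Q|v/10$ with probability at least $0.135$.

Thus, with probability at least $0.135-o(1)$, the excess loss is at least $K^{1/4}v/80$ while $\rho_\cA/m\le4C_2v$. The lemma follows by averaging over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each construction has $K$ strata on a subset of the coordinates. The remaining basis vectors, if any, form one more stratum, on which the labels and the residuals are zero. Replacing $K$ by $K-1$ affects only the constants.

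\emph{Rare labels.} This is a coupon collector argument; rare labels are also the obstacle in \citet{CM12}. Let $N=K$. The sites are $t_je_1$ for distinct $t_j\in[1,2]$, where $e_1,\ldots,e_d$ is the standard basis. Each site is a stratum, and all have the same probability $P$. Then $\ell_j\asymp1/K$, $v\asymp(1-\pi)^2P/K$, and $|x_j^\top w_\star|\lesssim(1-\pi)|\sigma|/K$. Therefore
\[
L_j\lesssim P\big((1-\pi)|\sigma_j|+(1-\pi)^2|\sigma|^2/K^2\big),\qquad\text{and so}\qquad\rho_\cA\lesssim\frac{v|\sigma|^2}{1-\pi}.
\]
For $p=2$, take $1-\pi=K/(2m)$. Then $\pi^{2m/N}\ge1/4$, and Lemma~\ref{lem:sites} applies for every $m\ge K$. For $p\ne2$, take $\pi=1/2$. In each stratum $z$ is constant or takes two equally likely values, so the pair is $(p,2)$-regular. The lemma applies when $K\le m\le\frac18K\log_2K$.

\emph{Hidden strata.} Let $p<\infty$, $p\ne2$ and $d\ge2K$, and set $k=\lfloor d/(2K)\rfloor$. Each stratum has probability $P$ and its own block of $2k$ coordinates, with basis $e_1,\ldots,e_{2k}$. Fix $\beta\le k^{-1/2}$ and $\pi\le1/2$. Within a stratum, draw $j\in[k]$ and $\xi\in\{-1,1\}^k$ uniformly and independently, and let
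\[
X=e_j\qquad\text{or}\qquad X=e_{k+j}+\beta\sum_{l\le k}\xi_le_l,\qquad\text{each with probability }1/2 .
\]
The points of the first kind are the sites, so $N=Kk\in[d/4,d/2]$. The points of the second kind form the \emph{bulk}.

Let $f=k\beta^2\le1$. On a block, $\Sigma$ is diagonal, with entries $(1+f)P/(2k)$ on the first $k$ coordinates and $P/(2k)$ on the others. Hence $\ell_i=2k$, and $\norm{x}_*^2$ varies by a factor of at most $3$ in a stratum. It therefore suffices to check regularity for the residual $r=Y-X^\top w_\star$ under the law $D(\cdot\mid A_i)$. We have $v_j=\alpha e_j$, where $\alpha=(1-\pi)/(1+f)\in[1/4,1]$, and so $v\ge P/(32k)$.

Suppose that stratum $i$ has $a_i$ nonzero sites. If $a_i=0$, then $r=0$ on it. Otherwise:
\begin{itemize}
\item On the bulk, $r=-\alpha\beta\sum_l\sigma_l\xi_l$. By Khintchine's inequality, its $L_1$, $L_2$ and $L_p$ norms there are all of order $\beta\sqrt{a_i}$.
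\item The nonzero sites have conditional probability $a_i/(2k)$. There, $|r|=1-\alpha\le f+\pi$ with probability $1-\pi$, and $|r|=\alpha$ with probability $\pi$.
\item At the other sites, $r=0$.
\end{itemize}
So one nonzero site makes the entire bulk noisy, although all the labels in the bulk remain zero. In all cases $\E[r^2\mid A_i]\le a_i/k$, and hence $\ell_is_i\le\sqrt{2Pa_i}\le a_i\sqrt{2P}$. Since $m\ge N=Kk$,
\[
\rho_\cA\le2P|\sigma|^2\le64\,\frac mK\,v|\sigma|^2 .
\]
Lemma~\ref{lem:sites} thus applies whenever $m\le N\log K/(8\log(1/\pi))$.

For $p<2$, take $\beta=k^{-1/2}$ and $\pi=1/2$. The bulk gives $\E[\,|r|\mid A_i]\gtrsim\sqrt{a_i/k}$, so the pair is regular. This covers $m\le cd\log K$.

For $2<p<\infty$, take $\beta=1/k$ and $\pi=(2k)^{-p}$. Then $f+\pi\le2/k$, so the sites contribute $O(k^{-p})$ to $\E[\,|r|^p\mid A_i]$. The $L_2$ and $L_p$ norms of $r$ are both of order $\sqrt{a_i}/k$, so the pair is regular. This covers $m\le cd\log K/\log(2+d/K)$.

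Finally, $m_p$ is at most a constant times the largest of $d$, $K\log K$, and the upper end of the range covered by the second construction, when that construction is available. Since $m\ge d$, for small $c$ the condition $m\le c\,m_p$ places $m$ in one of the two covered ranges.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $p\ne2$ and $\kappa\ge\kappa_0(p)$, and let the ratio $a$ be at least a constant depending on $p$ and $\kappa$. For all $d\ge1$ and $K\ge2$, the label threshold is $\Theta(m_p(d,K))$, with constants that depend only on $p,\kappa,a$. For $p=2$ and any fixed $a$, the threshold is infinite for all large $K$.
\end{corollary}
\begin{proof}
Since $m_p$ increases with $K$, the upper bounds follow from Theorem~\ref{thm:main} for $p>2$ and from Theorem~\ref{thm:features} for $p<2$. The threshold is at least $d$. Indeed, noiseless labels have $\rho_\cA=0$, and if $D_X$ is uniform on the basis vectors then $d-1$ labels cannot determine $w_\star$. This settles bounded $K$, for which $m_p\lesssim d$.

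Now take $c$ from Theorem~\ref{thm:lower}, and let $K\ge K_0$ satisfy $cK^{1/4}\ge10a$ and $c\log K\ge2$. If $c\,m_p\ge d+K$, the theorem rules out $m=\lfloor c\,m_p\rfloor$. Otherwise $c\,m_p<d+K\le d+c\,m_p/2$, so again $m_p\lesssim d$. For $p=2$, the theorem rules out every $m\ge d+K$.
\end{proof}

\section{Discussion}

Knowing the noise levels makes the oracle risk available with $O(d)$ labels. Learning them can cost an extra logarithmic factor in the dimension, and Eq.~\eqref{eq:mp} gives this cost for every moment order. Some questions remain. For the quadratic noise model, Theorem~\ref{thm:features} matches the lower bound $(d+K)\log K$ when $d\ge K\log K$, and is within a factor $\log K$ of it otherwise. We do not know whether the term $K\log^2K$ is necessary. Our learners use $O(\log K)$ rounds of queries, and it is open how many rounds are needed at the threshold. Finally, we have made no attempt to optimize the numerical constants, and those of Algorithm~\ref{alg:main} are far from practical.

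\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{ap:balance}

For $x\in A_i$, let $M(x)$ be the block diagonal matrix of order $d+K$ with blocks $uu^\top$ and $e_ie_i^\top/\nu(A_i)$, where $e_i$ is the $i$th basis vector of $\reals^K$. Then $\int M\,d\nu=I$. After $j$ points have been chosen, let $H_j=\sum_{l\le j}c_lM(x_l)$, and define
\[
B_j^+=\Big(\frac14+\frac{4j}{3N}\Big)I-H_j,\qquad B_j^-=H_j-\Big(\frac{3j}{4N}-\frac14\Big)I,\qquad Q_j=(B_j^+)^{-1}+(B_j^-)^{-1}.
\]
Let $\Psi_j=\tr Q_j$, so that $\Psi_0=8(d+K)\le N/16$. The run \emph{fails} if $\Psi_j>N/8$ for some $j<N$. Until then, the next point is drawn from the density
\[
q_j(x)=\frac{q(x)}2+\frac{\tr(Q_jM(x))}{2\Psi_j}
\]
with respect to $\nu$. After a failure we use $q_j=q$. The weight of the new point is $c_{j+1}=1/(Nq_j(x_{j+1}))$. With labels attached, this is an unbiased sample whose weights are bounded as in (b).

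Suppose that $B_j^\pm\succ0$ and $\Psi_j\le N/8$, and let $Y=c_{j+1}M(x_{j+1})$. Its conditional mean is $I/N$. Also $\tr(Q_jY)\le2\Psi_j/N\le1/4$, so $Y\preceq B_j^\pm/4$.

For the upper barrier, let $a=4/(3N)$ and $B=B_j^++aI$. Then $B_{j+1}^+=B-Y\succ0$. Since $Y\preceq B/4$, we have $(B-Y)^{-1}\preceq B^{-1}+\frac43B^{-1}YB^{-1}$. Thus the conditional mean of $\tr(B_{j+1}^+)^{-1}$ is at most $\tr B^{-1}+a\tr B^{-2}\le\tr(B_j^+)^{-1}$, by the convexity of $1/x$.

For the lower barrier, let $a=3/(4N)$ and $B=B_j^--aI$. Since $B_j^-\succeq(8/N)I$, we have $B\succeq\frac34B_j^-$, and hence $Y\preceq B/3$. Then $B_{j+1}^-=B+Y\succ0$ and $(B+Y)^{-1}\preceq B^{-1}-\frac34B^{-1}YB^{-1}$. Thus the conditional mean of $\tr(B_{j+1}^-)^{-1}$ is at most $\tr B^{-1}-a\tr B^{-2}\le\tr(B_j^-)^{-1}$.

So $\Psi_j$, stopped at failure, is a nonnegative supermartingale, and the run fails with probability at most $1/2$. Failure does not depend on the labels. The procedure repeats the run until it succeeds, and only then requests labels. This proves (b). On success $B_N^\pm\succ0$, so $\frac12I\preceq H_N\preceq2I$, which is (a).

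For (c), part (a) gives $\norm{\hat w-w_\star}\le2\norm{\int uz\,d\hat\nu}$. Before conditioning, $\int uz\,d\hat\nu$ is a sum of martingale differences, and its second moment is $\sum_j\E[c_j^2z(x_j,y_j)^2]\le\frac2N\int z^2/q\,d\nu$. Conditioning at most doubles this. \qed

\section{Proof of Lemma~\ref{lem:tails}}\label{ap:tails}

We may assume that $L_i>0$. Let $\zeta=z^2/s_i^2$. Regularity gives
\[
\E_{\nu_i}[\zeta\min\{1,\zeta/h\}]\le h^{1-\bar p/2}\,\E_{\nu_i}[\zeta^{\bar p/2}]\le\omega(h).
\]
Let $\tilde\nu$ be an unbiased sample for the restriction of $\nu$ to $A_i$, with weights at most $\ell_i/h$. For $0\le f\le z^2$, split $\int_{A_i}f\,d\tilde\nu=S_1+S_2$ according to whether $\zeta\le h$ or $\zeta>h$. Then $\E S_2\le\omega(h)L_i$. By the orthogonality of martingale differences,
\[
\operatorname{Var}S_1\le\frac{\ell_i}{h}\int_{A_i}z^4\,\one[\zeta\le h]\,d\nu\le\omega(h)L_i^2 .
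\]

For (a), take $h=t$. We may assume that $\omega(t)\le\epsilon/2$, since otherwise the bound exceeds one. The event then implies $S_1<\E S_1-\epsilon L_i/2$, and Chebyshev's inequality applies.

For (b), the weights of Lemma~\ref{lem:balance}(b) are at most $\ell_i/h$ on $A_i$, and conditioning at most doubles the mean of a nonnegative variable. This gives $\E\hat L_i\le2L_i$. With $f=z^2$ we have $\E S_1\le L_i$, so
\[
(S_1+S_2-2L_i)_+\le S_2+\frac{(S_1-\E S_1)^2}{4L_i}.
\]
Therefore $\E Z_i\le2\cdot\frac54\,\omega(h)L_i\le3\omega(h)L_i$.

If $p=\infty$, each summand of $S=\int_{A_i}z^2d\tilde\nu$ is at most $\kappa^2L_i/h$. Let $a=h/(2\kappa^2L_i)$. Since $e^y\le1+3y/2$ on $[0,1/2]$, we have $\E e^{aS}\le e^{3aL_i/2}$. From $y_+\le e^{ay}/a$ we get
\[
\E(S-2L_i)_+\le\frac{2\kappa^2L_i}{h}\,e^{-h/(4\kappa^2)}.
\]
Doubling this bound and using $h\ge4\kappa^2$ completes the proof. \qed

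\section{The Leading Constant in Theorem~\ref{thm:main}}\label{ap:constant}

Let $\epsilon\in(0,1/10]$, $t=\lfloor\epsilon m/K\rfloor$ and $\chi=d/(\epsilon m)$. Suppose that $m\ge C\epsilon^{-C}m_p$, with $C$ large enough that $\chi\le\epsilon^4$, $t\ge1$ and $\omega(t)\le\epsilon^4$. Run Algorithm~\ref{alg:main}, with its own parameters as in Section~\ref{sec:strata} and $n=\lfloor c\epsilon m\rfloor$. It requests at most $\epsilon m$ labels and returns $(w,\lambda)$ with
\[
|\lambda|\le\epsilon m,\qquad\E\norm{\Delta}^2+\E V(\lambda)\le C\rho/(\epsilon m).
\]
Let $e_i$ be the average of $\ell_iz_w^2$ over $t$ fresh points from $\nu_i$, and let $S=\sum_i\sqrt{\ell_ie_i}$. With the convention $0/0=0$, set
\[
N_i=\Big\lceil(1-5\epsilon)m\,\frac{\sqrt{\ell_ie_i}}{S}+\ell_i(\lambda_i-1)+\frac{\ell_i}{\chi}\Big\rceil .
\]
Draw $N_i$ fresh points from each $\nu_i$. Return $\hat w$, equal to $w$ plus the sum over $i$ of the averages of $\ell_iuz_w$. The total number of labels is at most $2\epsilon m+(1-3\epsilon)m+K\le m$.

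By Eq.~\eqref{eq:basic}, $\hat w$ is conditionally unbiased for $w_\star$. Its conditional mean squared error is at most $\sum_i(\ell_i/N_i)(\sqrt{L_i}+\delta_i)^2$. Since $\ell_i/N_i\le\chi$, Minkowski's inequality gives
\[
\sqrt{\E\norm{\hat w-w_\star}^2}\le\sqrt Q+\sqrt{\chi\E\norm{\Delta}^2},\qquad\text{where }Q=\E\sum_i\ell_iL_i/N_i .
\]
The second term is $O(\epsilon\sqrt{\rho/m})$. To bound $Q$, define $\alpha_i^2$ and $\beta_i^2$ like $e_i$, with $z$ and $u^\top\Delta$ in place of $z_w$. There are three kinds of strata.
\begin{itemize}
\item Those with $\alpha_i^2<(1-\epsilon)L_i$. By Lemma~\ref{lem:tails}(a), this has probability at most $4\epsilon^2$ given $(w,\lambda)$. Since $N_i\ge\ell_i\lambda_i$, they contribute at most $4\epsilon^2\E V(\lambda)=O(\epsilon\rho/m)$.
\item Those with $\beta_i^2>\epsilon^2L_i$. They contribute at most $\chi\epsilon^{-2}\E\sum_i\beta_i^2=\chi\epsilon^{-2}\E\norm{\Delta}^2=O(\epsilon\rho/m)$.
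\item The rest, which have $\sqrt{e_i}\ge(1-2\epsilon)\sqrt{L_i}$. They contribute at most $\sqrt\rho\,\E S/((1-2\epsilon)(1-5\epsilon)m)$, and $\E S\le\sqrt\rho+\sqrt{d\,\E\norm{\Delta}^2}\le(1+O(\epsilon))\sqrt\rho$.
\end{itemize}
Hence $\E\norm{\hat w-w_\star}^2\le(1+O(\epsilon))\rho/m$. Choosing $\epsilon$ as small as the condition on $m$ allows gives Eq.~\eqref{eq:constone}. If even $\epsilon=1/10$ is not allowed, then $m=O(m_p)$, and Eq.~\eqref{eq:constone} follows from Eq.~\eqref{eq:output}. \qed

\end{document}
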